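\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Practical Consensus Tracking under Fixed, Relative and Switched Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Wang, Gao, Rikos, Pang and Ji for event-triggered consensus tracking in nonlinear strict-feedback multiagent systems. Their controller is left unchanged. Adding a multiple of a filter state to the backstepping errors cancels the filter errors exactly, and the largest shifted error then obeys one scalar differential inequality. No virtual control is differentiated, and neither Young's inequality nor neural approximation is used. We assume bounded disturbances, a bounded reference with bounded derivative, a leader that reaches every follower, and the a priori bounds on estimation errors used in the original proof. Given any bound on the initial errors, large gains and fast filters keep all signals bounded, drive the tracking errors into any prescribed neighborhood of zero, and exclude Zeno behavior. We also show that suitable observer gains make the a priori bounds unnecessary if the backstepping errors are formed from the true states, as in the original definition, or if the nonlinearities are bounded.
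\end{abstract}

\section{Introduction}

In consensus tracking, the followers of a multiagent system (MAS) must reproduce the output of a leader that only some of them hear. Event-triggered control~\cite{tabuada} saves actuator updates by holding each input until it is too far from its desired value. Xing et al.~\cite{xing} developed fixed, relative and switching thresholds for uncertain nonlinear systems. Building on~\cite{pang,yoo}, Wang, Gao, Rikos, Pang and Ji~\cite{source} combined these thresholds with two observers, radial basis function (RBF) networks and dynamic surface control. Their Theorem~1 states that all error signals are uniformly bounded when the initial errors lie in a given sublevel set, and that the tracking errors can be brought into a specified range. Its proof also addresses Zeno behavior.

That proof, the only one we know, follows the usual analysis of dynamic surface control~\cite{swaroop,wanghuang,yoo}. It differentiates a quadratic function of six families of errors, separates the cross terms by Young's inequality, and bounds the derivative of each virtual control on a compact set. For a single plant, the filters have also been analyzed by singular perturbations~\cite{panyu} and by contraction~\cite{rayguru}. All these arguments show that the filter errors are small. Command filtered backstepping~\cite{farrell} cancels the filter errors by means of auxiliary dynamics, whose states must then be estimated in turn.

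We observe that the filter errors need not be small. Each is the time derivative of a small quantity, so an algebraic change of variables removes it. The contributions are as follows.
\begin{itemize}
\item We prove the theorem of~\cite{source} from one identity, \eqref{key}, and one inequality, \eqref{decay}, for the three strategies at once (Theorem~\ref{main}). The hypotheses are among those used in~\cite{source}, except for reachability from the leader, which is implicit there and cannot be dropped.
\item We need no approximation property of the networks in the controller and no condition on the derivatives of the disturbances. Both are used in~\cite{source}.
\item We remove the a priori bounds on estimation errors by choosing the observer gains, provided that the backstepping errors use the true states or the nonlinearities are bounded (Theorem~\ref{free}). This is an addition, and Theorem~\ref{main} does not depend on it.
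\end{itemize}

The tools have precedents. The change of variables is of the kind used to separate slow and fast states in singular perturbation theory~\cite{kko}, although we have not seen it applied to dynamic surface control. Lemma~\ref{graph} is a standard property of M-matrices~\cite{bp}, and Lemma~\ref{trigger} is essentially the estimate of~\cite{xing}; both are proved below. Dominating unknown functions layer by layer, without approximating them, is familiar from~\cite{br}.

Section~II describes the model and the assumptions. Section~III recalls the controller and gives the proofs. Section~IV works through an example, and Section~V concludes.

\section{Preliminaries and Problem Formulation}

\subsection{System Model}

There are $N$ followers of order $n\ge2$ and a leader with output $y_r$. Unless stated otherwise, $1\le i\le N$ and $1\le k\le n$. Follower $i$ obeys
\begin{equation}\label{plant}
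\dot x_{i,k}=x_{i,k+1}+f_{i,k}(\bar x_{i,k})+\varpi_{i,k},\qquad y_i=x_{i,1}.
\end{equation}
Here $x_{i,n+1}=u_i$ is the input, $\bar x_{i,k}=(x_{i,1},\dots,x_{i,k})$, the functions $f_{i,k}$ are $C^1$, and the $\varpi_{i,k}(t)$ are disturbances. The tracking errors are $\tilde y_i=y_i-y_r$. Omitting the index $k$ denotes the vector of all $n$ components.

\subsection{Observer Design}

Every RBF vector $E_{i,k}$ below is locally Lipschitz and satisfies $\|E_{i,k}\|\le\bar E$, as Gaussian bases do. With $\hat x_{i,n+1}=u_i$ and $\hat f_{i,k}=\hat W_{i,k}^TE_{i,k}(\hat{\bar x}_{i,k})$, the observers and weight laws of~\cite{source} are
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat x}_{i,k}&=\hat x_{i,k+1}+\hat f_{i,k}+\hat\varpi_{i,k}+q_{i,k}\psi_{i,1},\\
\hat\varpi_{i,k}&=\hat\tau_{i,k}+\kappa_{i,k}\hat x_{i,k},\\
\dot{\hat\tau}_{i,k}&=-\kappa_{i,k}(\hat x_{i,k+1}+\hat f_{i,k}+\hat\varpi_{i,k}),
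\end{aligned}
\end{equation}
\begin{equation}\label{weights}
\dot{\hat W}_{i,k}=-h_{i,k}\hat W_{i,k}-\eta_{i,k}\kappa_{i,k}\tilde\tau_{i,k}E_{i,k}(\hat{\bar x}_{i,k}),
\end{equation}
where $\kappa_{i,k},h_{i,k},\eta_{i,k}>0$. The estimation errors are
\begin{gather*}
\psi_i=x_i-\hat x_i,\quad \varphi_i=f_i-\hat f_i,\quad \tilde\varpi_i=\varpi_i-\hat\varpi_i,\\
\tilde\tau_{i,k}=(\varpi_{i,k}-\kappa_{i,k}x_{i,k})-\hat\tau_{i,k}=\tilde\varpi_{i,k}-\kappa_{i,k}\psi_{i,k}.
\end{gather*}
Subtracting \eqref{obs} from \eqref{plant} gives
\begin{equation}\label{psi}
\dot\psi_i=P_i\psi_i+\varphi_i+\tilde\varpi_i .
\end{equation}
The companion matrix $P_i$ has characteristic polynomial $X^n+\sum_kq_{i,k}X^{n-k}$ and is chosen to be Hurwitz.

\subsection{Directed Graph}

Let $a_{i,j}>0$ if follower $i$ hears follower $j\ne i$, and let $b_i>0$ if it hears the leader. All other weights are zero. Put $g_i=b_i+\sum_ja_{i,j}$, which is positive under Assumption~\ref{reach} below, and define
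\[
(M\xi)_i=\xi_i-\frac1{g_i}\sum_{j=1}^Na_{i,j}\xi_j,\qquad \xi\in\mathbb R^N .
\]
Clearly $\|M\xi\|_\infty\le2\|\xi\|_\infty$.

\subsection{Problem Formulation}

\begin{assumption}\label{dist}
The disturbances $\varpi_{i,k}$ are Lebesgue measurable and bounded.
\end{assumption}

\begin{assumption}\label{refsig}
The reference $y_r$ is $C^1$, and $y_r$ and $\dot y_r$ are bounded.
\end{assumption}

\begin{assumption}\label{reach}
A directed path leads from the leader to every follower.
\end{assumption}

\begin{assumption}\label{apriori}
Along the solutions considered, $\|\varphi_i\|\le\varphi_i^0$ and $\|\tilde\varpi_i\|\le\tilde\varpi_i^0$. These constants do not depend on the feedback gains $r_{i,k}$ or the filter constants $m_{i,k}$ of Section~III.
\end{assumption}

The first two assumptions come from~\cite{source}. The third is not stated there, but tracking can fail without it (Section~IV). The first bound in Assumption~\ref{apriori} is postulated in~\cite[Sec.~II-B]{source}, and the second is used in~\cite[eq.~(14)]{source}. Both are treated there as constants while the gains are tuned.

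\begin{lemma}\label{graph}
Under Assumption~\ref{reach} there are $p_1,\dots,p_N\ge1$ with the following property. If $|\xi_j|\le p_jU$ for all $j$, and $\sigma\xi_i=p_iU$ for some $i$ and $\sigma=\pm1$, then $\sigma(M\xi)_i\ge U$.
\end{lemma}

\begin{proof}
Regard the leader as node $0$, put $a_{i,0}=b_i$, and let $\ell_j$ be the distance from node $0$ to node $j$. Take $\theta\in(0,1)$ below every nonzero $a_{i,j}/g_i$, and put $p_j=1-\theta^{\ell_j}$. Then
\[
(Mp)_i=\sum_{j=0}^N\frac{a_{i,j}}{g_i}\,\theta^{\ell_j}-\theta^{\ell_i}>0,
\]
because some $j$ with $a_{i,j}>0$ has $\ell_j=\ell_i-1$. Rescale $p$ so that all $(Mp)_i\ge1$. Then $p_i\ge1$, and $\sigma(M\xi)_i\ge U(Mp)_i\ge U$.
\end{proof}

We fix these weights and write $\bar p=\max_ip_i$.

\begin{problem}
Given a bound on the initial errors and a tolerance, tune the controller of~\cite{source} so that all signals stay bounded, the tracking errors eventually meet the tolerance, and update times do not accumulate.
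\end{problem}

\section{Event-Triggered Controller Design}

We recall the controller of~\cite{source} and introduce the shifted errors $\zeta_{i,k}$ along the way. These serve only for the analysis. The graph error is
\[
z_{i,1}=\sum_ja_{i,j}(y_i-y_j)+b_i(y_i-y_r)=g_i(M\tilde y)_i .
\]
For $2\le k\le n$, the virtual control $\alpha_{i,k}$ is filtered by
\begin{equation}\label{filter}
m_{i,k}\dot{\bar\alpha}_{i,k}=\alpha_{i,k}-\bar\alpha_{i,k},\qquad\bar\alpha_{i,k}(0)=\alpha_{i,k}(0),
\end{equation}
with $m_{i,k}>0$. The corresponding errors are
\[
z_{i,k}=\chi_{i,k}-\bar\alpha_{i,k},\qquad e_{i,k}=\bar\alpha_{i,k}-\alpha_{i,k}.
\]
The definition in~\cite[eq.~(9)]{source} has $\chi=x$, while the presence of an observer suggests $\chi=\hat x$. We treat both.

Put $s_{i,1}=z_{i,1}/g_i$ and $s_{i,k}=z_{i,k}$ for $k\ge2$. The total feedback gains and their adaptive law are
\begin{align}
K_{i,k}&=\tfrac12-r_{i,k}+\hat\Theta_iS_{i,k},\label{gain}\\
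\dot{\hat\Theta}_i&=-\lambda_i\hat\Theta_i+o_i\sum_kS_{i,k}z_{i,k}^2,\label{theta}
\end{align}
where $S_{i,k}=\|E_{i,k}(T_{i,k})\|^2/(2c_{i,k}^2)$ and $c_{i,k},\lambda_i,o_i>0$. The entries of the network input $T_{i,k}$ are taken from $y_r$, $\dot y_r$, $\hat\Theta_i$ and the observer variables. For the estimates we need only that $0\le S_{i,k}\le\bar S:=\max_{i,k}\bar E^2/(2c_{i,k}^2)$.

\emph{Step 1:} The first virtual control and shifted error are
\[
\alpha_{i,2}=-K_{i,1}s_{i,1},\qquad\zeta_{i,1}=\tilde y_i+m_{i,2}\bar\alpha_{i,2}.
\]
By \eqref{plant}, $\dot{\tilde y}_i=\chi_{i,2}+v_{i,1}$, with the residual
\[
v_{i,1}=x_{i,2}-\chi_{i,2}+f_{i,1}+\varpi_{i,1}-\dot y_r .
\]
Adding \eqref{filter} gives $\dot\zeta_{i,1}=\alpha_{i,2}+z_{i,2}+v_{i,1}$.

\emph{Step $k$} ($2\le k<n$): Put
\begin{align}
\alpha_{i,k+1}&=-K_{i,k}s_{i,k}+\dot{\bar\alpha}_{i,k}-q_{i,k}\psi_{i,1},\label{alpha}\\
\zeta_{i,k}&=z_{i,k}+m_{i,k+1}\bar\alpha_{i,k+1},\nonumber
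\end{align}
where $\dot{\bar\alpha}_{i,k}$ is given by \eqref{filter}. By \eqref{plant} or \eqref{obs}, we have $\dot\chi_{i,k}=\chi_{i,k+1}+q_{i,k}\psi_{i,1}+v_{i,k}$, where
\begin{equation}\label{resid}
v_{i,k}=\begin{cases}f_{i,k}+\varpi_{i,k}-q_{i,k}\psi_{i,1},&\chi=x,\\ \hat f_{i,k}+\hat\varpi_{i,k},&\chi=\hat x.\end{cases}
\end{equation}
Adding \eqref{filter} again gives
\[
\dot\zeta_{i,k}=(\alpha_{i,k+1}-\dot{\bar\alpha}_{i,k}+q_{i,k}\psi_{i,1})+z_{i,k+1}+v_{i,k}.
\]

\emph{Step $n$:} Define $\alpha_{i,n+1}$ and $v_{i,n}$ by \eqref{alpha} and \eqref{resid} with $k=n$. The last equation remains true with $\zeta_{i,n}=z_{i,n}$ and $z_{i,n+1}:=u_i-\alpha_{i,n+1}$.

Altogether, for every $i$ and $k$,
\begin{equation}\label{key}
\boxed{\ \dot\zeta_{i,k}=-K_{i,k}s_{i,k}+z_{i,k+1}+v_{i,k}.\ }
\end{equation}
The filter errors $e_{i,k}$ have disappeared.

It remains to specify $u_i$. At time $0$ and at each later update, $u_i$ is set to the current value of a signal $w_i$. It is then held until $|w_i-u_i|$ reaches a threshold. Below, $0<\Delta_i<1$ and $\mu_i,\pi_i,\bar\pi_i,\pi_i^*,\bar\pi_i^*>0$.

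\subsection{Fixed-threshold strategy}

The threshold is $\pi_i$, and $w_i$ is
\[
w_i^F=\alpha_{i,n+1}-\bar\pi_i\tanh\frac{z_{i,n}\bar\pi_i}{\mu_i}.
\]

\subsection{Relative-threshold strategy}

The threshold is $\Delta_i|u_i|+\pi_i^*$, and $w_i$ is
\begin{multline*}
w_i^R=-(1+\Delta_i)\Big(\alpha_{i,n+1}\tanh\frac{z_{i,n}\alpha_{i,n+1}}{\mu_i}\\
+\bar\pi_i^*\tanh\frac{z_{i,n}\bar\pi_i^*}{\mu_i}\Big).
\end{multline*}

\subsection{Switched-threshold strategy}

For a given gate $G$, the threshold is the relative one if $|u_i|\ge G$ and the fixed one otherwise. No separate formula for $w_i$ is displayed in~\cite{source}. We allow $w_i=w_i^R$ throughout. We also allow each threshold to come with its own law; the pair is then selected at each update from the outgoing value of $u_i$ (arbitrarily at time $0$) and kept until the next update. Remark~\ref{other} treats the remaining reading, $w_i=w_i^F$ throughout.

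One estimate covers the three strategies. Let $\mu=\max_i\mu_i$ and $\Pi=\max_i\{\max(\pi_i,\pi_i^*)/(1-\Delta_i)\}$.

\begin{lemma}\label{trigger}
Whenever $z_{i,n}\ne0$,
\[
\sgn(z_{i,n})\,z_{i,n+1}\le\Pi+\mu/|z_{i,n}| .
\]
\end{lemma}

\begin{proof}
Write $z,\alpha,w,u$ for $z_{i,n},\alpha_{i,n+1},w_i,u_i$. Both laws are odd in $(z,\alpha)$, so we may assume $z>0$. For $w^F$ with the fixed threshold, $u\le w+\pi_i\le\alpha+\Pi$. With either threshold we have $|w-u|\le\Delta_i|u|+(1-\Delta_i)\Pi$, and hence
\begin{equation}\label{hold}
u=w/\Lambda+d\quad\text{for some }|\Lambda-1|\le\Delta_i,\ |d|\le\Pi .
\end{equation}
If $w=w^R$, then $w\le0$, so
\[
u-\Pi\le\frac{w}{1+\Delta_i}\le-|\alpha|\tanh\frac{z|\alpha|}{\mu_i}\le-|\alpha|+\frac{\mu_i}z\le\alpha+\frac\mu z .
\]
The third inequality uses $a(1-\tanh a)=2a/(e^{2a}+1)\le1$.
\end{proof}

\subsection{Stability analysis}

The initial errors are measured in~\cite{source} by
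\begin{multline*}
V=\frac12\sum_i\Big[\psi_i^TF_i\psi_i+\frac{\tilde\Theta_i^2}{o_i}+\sum_{k=2}^ne_{i,k}^2\\
+\sum_{k=1}^n\Big(z_{i,k}^2+\tilde\tau_{i,k}^2+\frac{\|\tilde W_{i,k}\|^2}{\eta_{i,k}}\Big)\Big].
\end{multline*}
Here $\tilde W_{i,k}=W_{i,k}^*-\hat W_{i,k}$ and $\tilde\Theta_i=\Theta_i^*-\hat\Theta_i$, for fixed ideal weights whose values will not matter. The positive definite matrix $F_i$ satisfies
\begin{equation}\label{lyap}
P_i^TF_i+F_iP_i=-2H_i,\quad H_i\succ\Big(1+\sum_k(\kappa_{i,k}^2+\kappa_{i,k}^4)\Big)I .
\end{equation}
We use $V$ only at time $0$. For $\Omega>0$, put $R=\sqrt{2\Omega}\,\max_i\{1,1/g_i\}$.

\begin{theorem}\label{main}
Let Assumptions~\ref{dist}--\ref{apriori} hold, let $\Omega,\varepsilon,\beta>0$, and fix all parameters except the $r_{i,k}$ and $m_{i,k}$. Take the $-r_{i,k}$ sufficiently large, and then take $m_{i,2},\dots,m_{i,n}$ sufficiently small, in this order. Under each of the three strategies, every solution with $V(0)\le\Omega$ has the following properties.
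\begin{enumerate}
\item[(a)] It exists for all $t\ge0$ and has finitely many updates in every bounded interval. If $\ddot y_r$ exists and is bounded, the times between updates of each follower have a positive lower bound.
\item[(b)] The errors $z_{i,k},\tilde\tau_{i,k},\tilde W_{i,k},\tilde\Theta_i,e_{i,k},\psi_{i,k}$, and all states and inputs, are bounded uniformly in time and in the initial condition.\footnote{The statement in~\cite{source} lists $\tilde c_{i,k}$; its proof shows that $\tilde\tau_{i,k}$ is meant.}
\item[(c)] $|y_i(t)-y_r(t)|\le p_i(Re^{-\beta t}+2\varepsilon)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the maximal interval $[0,t_*)$ on which the solution exists with locally finitely many updates. Put $p_{i,1}=p_i$ and $p_{i,k}=1$ for $k\ge2$, and let
\[
Y=\max_{i,\ 2\le k\le n}\Big\{\frac{|\tilde y_i|}{p_i},|z_{i,k}|\Big\},\qquad U=\max_{i,k}\frac{|\zeta_{i,k}|}{p_{i,k}} .
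\]
Lemma~\ref{graph} gives $\max_i|\tilde y_i|/p_i\le\max_i|s_{i,1}|$, so $Y(0)\le R$. The condition $V(0)\le\Omega$ also bounds $\psi_i(0)$, $\hat W_{i,k}(0)$ and $\hat\Theta_i(0)$.

\emph{1) Residuals.} The stable linear system \eqref{psi} has a bounded input, so $\psi_i$ is bounded, and so are $\hat\varpi_i$ and $\tilde\tau_i$. Then \eqref{weights} bounds $\hat W_{i,k}$, and hence $\hat f_i$ and $f_i=\hat f_i+\varphi_i$. Therefore
\begin{equation}\label{DQ}
|v_{i,k}|\le D_k,\qquad|q_{i,l}\psi_{i,1}|\le Q\quad(2\le l\le n),
\end{equation}
with constants independent of $r$ and $m$.

\emph{2) Parameters.} Take $\Theta_0\ge0$ with $\hat\Theta_i(0)\ge-\Theta_0$ for all admissible initial conditions. This lower bound persists by \eqref{theta}, so
\[
K_{i,k}\ge\rho_k:=\min_i(\tfrac12-r_{i,k})-\Theta_0\bar S .
\]
Fix $0<\delta<\varepsilon/2$ and choose the $r_{i,k}$ so that
\begin{equation}\label{rule1}
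\rho_k\ge\max\Big\{1+\beta\bar p,\ \frac{\varepsilon+\delta+D_k+\Pi+\mu/\varepsilon}{\varepsilon-2\delta}\Big\}.
\end{equation}

Consider any interval $[0,T]$ on which $Y\le\bar R:=R+2\varepsilon$. There $|s_{i,1}|\le2\bar p\bar R$, so \eqref{theta} gives $|\hat\Theta_i|\le\bar\Theta$, with $\bar\Theta$ independent of $r$, $m$ and $T$. By \eqref{gain}, $0<K_{i,k}\le\bar K_{i,k}:=\frac12-r_{i,k}+\bar\Theta\bar S$. A bound on the input of \eqref{filter} is also a bound on its output. Induction in \eqref{alpha} thus shows that $|\alpha_{i,k}|$ and $|\bar\alpha_{i,k}|$ are at most $A_{i,k}$, where
\[
A_{i,2}=2\bar p\bar R\bar K_{i,1},\qquad A_{i,k+1}=\bar R\bar K_{i,k}+\frac{2A_{i,k}}{m_{i,k}}+Q .
\]
The constant $A_{i,k}$ involves $r_{i,l}$ and $m_{i,l}$ only for $l<k$. We can therefore choose, successively,
\begin{equation}\label{rule2}
m_{i,k}\le\delta/A_{i,k},\qquad k=2,\dots,n .
\end{equation}
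On $[0,T]$ every shift then satisfies $|m_{i,k}\bar\alpha_{i,k}|\le\delta$, and so $|U-Y|\le\delta$.

\emph{3) Decay.} The function $U$ is absolutely continuous. Take $t\in(0,T)$ at which $U>\varepsilon$, $\dot U$ exists and \eqref{key} holds. Pick $i$, $k$ and $\sigma=\pm1$ with $\sigma\zeta_{i,k}(t)=p_{i,k}U(t)$. The nonnegative function $p_{i,k}U-\sigma\zeta_{i,k}$ vanishes at $t$, so $p_{i,k}\dot U=\sigma\dot\zeta_{i,k}$ there.

We have $\sigma s_{i,k}\ge U-2\delta>0$. For $k\ge2$ this is immediate. For $k=1$, apply Lemma~\ref{graph} to $\xi_j=\zeta_{j,1}$ and use $\|M(\xi-\tilde y)\|_\infty\le2\delta$. Moreover, $\sigma z_{i,k+1}\le U+\delta$ if $k<n$. If $k=n$, then $\sigma z_{i,n}=U$, and Lemma~\ref{trigger} gives $\sigma z_{i,n+1}\le\Pi+\mu/\varepsilon$. By \eqref{key} and \eqref{rule1},
\begin{align}
p_{i,k}\dot U&\le-\rho_k(U-2\delta)+U+\delta+D_k+\Pi+\mu/\varepsilon\nonumber\\
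&\le-(\rho_k-1)(U-\varepsilon).\label{decay}
\end{align}
Thus $\dot U\le-\beta(U-\varepsilon)$ almost everywhere on $\{U>\varepsilon\}$. Since $U(0)\le R+\varepsilon$, it follows that on $[0,T]$
\begin{equation}\label{bound}
Y\le U+\delta\le Re^{-\beta t}+\varepsilon+\delta<\bar R .
\end{equation}
The continuous function $Y$ therefore never reaches $\bar R$, and all these bounds hold on $[0,t_*)$.

\emph{4) Conclusion.} Inequality \eqref{bound} gives (c). Parts 1) and 2) bound all the errors in (b). They also bound $y_i$ and $\chi_{i,k}=z_{i,k}+\bar\alpha_{i,k}$, hence $x_i$, $\hat x_i$ and $\hat\tau_i$. Finally they bound $\alpha_{i,n+1}$, hence $w_i$ and its samples $u_i$.

The state is thus bounded and has a bounded derivative. Both $w_i^F$ and $w_i^R$ are locally Lipschitz functions of the state and of $(y_r,\dot y_r)$. If $t_*$ were finite, they would be uniformly continuous on $[0,t_*)$. Between consecutive updates the law in use changes by at least $\min(\pi_i,\pi_i^*)$. There would then be finitely many updates, and the bounded solution would continue past $t_*$. Hence $t_*=\infty$. If $\ddot y_r$ is bounded, both laws are Lipschitz in $t$ with some constant $L$, and updates are at least $\min(\pi_i,\pi_i^*)/L$ apart. This proves (a).
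\end{proof}

\begin{remark}
Large gains are needed only for accuracy when $\hat\Theta_i(0)\ge0$. In that case $\Theta_0=0$, and any $r_{i,k}<-\frac12$ satisfy \eqref{rule1} with $\delta=1$, $\varepsilon$ large and $\beta$ small.
\end{remark}

\begin{remark}\label{other}
Suppose that the switched threshold is used with $w_i^F$ throughout. The conclusions then hold if the $r_{i,n}$ are chosen after the filters. Indeed, put $\gamma_i=\dot{\bar\alpha}_{i,n}-q_{i,n}\psi_{i,1}$, so that $\dot z_{i,n}=u_i-\gamma_i+v_{i,n}$. By \eqref{hold},
\[
\sgn(z_{i,n})\dot z_{i,n}\le-\frac{\rho_n}2|z_{i,n}|+\frac{2|\gamma_i|}{1-\Delta_i}+\Pi+D_n .
\]
The bound $|\gamma_i|\le2A_{i,n}/m_{i,n}+Q$ does not involve $r_{i,n}$. It suffices to use \eqref{rule1} and \eqref{decay} with $\rho_n$ halved and $D_n$ enlarged accordingly.
\end{remark}

\begin{remark}
Two features of the statement are inherited from~\cite{source}. The set $\{V(0)\le\Omega\}$ is described in error coordinates, so in plant coordinates it depends on the parameters. Also, \eqref{weights} contains the unmeasured signal $\tilde\tau_{i,k}$. The proof above uses \eqref{weights} only to bound $\hat W_{i,k}$ and its derivative.
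\end{remark}

\subsection{Removing the a priori bounds}

Assumption~\ref{apriori} is strong: as part 1) shows, it bounds $f_i$ along solutions. The next result has hypotheses on the data only. Its case (ii) is the controller as printed in~\cite{source}, with arbitrary $C^1$ nonlinearities.

\begin{theorem}\label{free}
Let Assumptions~\ref{dist}--\ref{reach} hold, and suppose that (i) all $f_{i,k}$ are bounded, or (ii) $\chi=x$. For all $\Omega,\varepsilon,\beta>0$ one can choose $r,m,q,\kappa,h$, with $P_i$ Hurwitz and $\kappa_{i,k}>3/2$ as required in~\cite{source}, so that (a)--(c) of Theorem~\ref{main} hold whenever $V(0)\le\Omega$. The other parameters are arbitrary and fixed beforehand.
\end{theorem}

\begin{proof}
We first tune the observers, omitting the index $i$. By \eqref{obs}, $\dot{\hat\varpi}_k=\kappa_kq_k\psi_1$. Hence the vector
\[
\omega=(\psi_1,\ \psi_2-\hat\varpi_1,\ \dots,\ \psi_n-\hat\varpi_{n-1},\ -\hat\varpi_n)
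\]
satisfies
\begin{equation}\label{omega}
\begin{aligned}
\dot\omega_k&=\omega_{k+1}-L_k\omega_1+\varphi_k+\varpi_k,\\
\dot\omega_{n+1}&=-L_{n+1}\omega_1,
\end{aligned}
\end{equation}
where $L_1=q_1$, $L_{k+1}=q_{k+1}+\kappa_kq_k$ and $q_{n+1}=0$. We arrange that $L_k=2^k\binom{n+1}k$ for $1\le k\le n+1$, so that \eqref{omega} has characteristic polynomial $(X+2)^{n+1}$. To do so, take a small $\nu>0$, define the $q_k$ by
\[
X^n+\sum_kq_kX^{n-k}=(X+L_1-(n-1)\nu)(X+\nu)^{n-1},
\]
and put $\kappa_k=(L_{k+1}-q_{k+1})/q_k$. Then $P$ is Hurwitz. As $\nu\to0$, the norm $\|P\|$ stays bounded and $\kappa_1\to n\ge2$, while $q_k\to0$ and $\kappa_k\to\infty$ for $k\ge2$.

Evaluating \eqref{lyap} on a lowest eigenvector of $F$ gives $\lambda_{\min}(H)\le\|P\|\lambda_{\min}(F)$. Hence $(1+\kappa_k^2)\|\psi(0)\|^2\le2\Omega\|P\|$. Since $\hat\varpi_k=\varpi_k-\tilde\tau_k-\kappa_k\psi_k$, the vector $\omega(0)$ is bounded uniformly in $\nu$. Let $W_0>0$ bound all $\|\hat W_k(0)\|$.

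Let $\bar f$ be given, and suppose that $|f_k|\le\bar f$ and $\|\hat W_k\|\le W_0+1$ on $[0,T]$ for all $k$. Then $\varphi$, and by \eqref{omega} also $\omega$, is bounded independently of $\nu$, $h$ and $T$. Fix $\nu$ so small that this bound forces
\begin{equation}\label{strict1}
|q_k\psi_1|\le\tfrac12\qquad(k\ge2).
\end{equation}
The functions $\hat\varpi_k/(\kappa_kq_k)$ all have the same derivative, and $\hat\varpi_n=-\omega_{n+1}$. So $\hat\varpi$, $\psi$ and $\tilde\tau$ are bounded independently of $h$ and $T$. Taking $h_k\ge\eta_k\kappa_k\bar E\sup|\tilde\tau_k|/W_0$, with this bound for the supremum, we get from \eqref{weights}
\begin{equation}\label{strict2}
\|\hat W_k\|\le W_0 .
\end{equation}

In case (i), $\bar f$ is known in advance. By \eqref{strict2} and continuity, $\|\hat W_k\|$ never reaches $W_0+1$. Assumption~\ref{apriori} follows, and Theorem~\ref{main} applies.

In case (ii), consider an interval $[0,T]$ on which
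\begin{equation}\label{boot}
Y\le\bar R,\quad|q_{i,l}\psi_{i,1}|\le1\ (l\ge2),\quad\|\hat W_{i,k}\|\le W_0+1 .
\end{equation}
Part 2) of the preceding proof, with $Q=1$, gives $|x_{i,1}|\le\sup|y_r|+\bar p\bar R$ and $|x_{i,l}|\le\bar R+A_{i,l}$ for $2\le l\le n$. Since $f_{i,k}$ is continuous and depends only on $\bar x_{i,k}$, \eqref{DQ} holds with a constant $D_k$ that involves $r_{i,l}$ and $m_{i,l}$ only for $l<k$. We can thus meet \eqref{rule1} and \eqref{rule2} by choosing the parameters in the order
\[
r_{\cdot,1},\ m_{\cdot,2},\ r_{\cdot,2},\ \dots,\ m_{\cdot,n},\ r_{\cdot,n}.
\]
This also yields a bound $\bar f$ on all $|f_{i,k}|$. None of these choices depends on $\nu$ or $h$, which we now select as above.

The inequalities \eqref{boot} hold strictly at time $0$. By \eqref{bound}, \eqref{strict1} and \eqref{strict2}, they are strict on every $[0,T]$ on which they hold. By continuity they hold on $[0,t_*)$, together with all the bounds just derived. Part 4) of the preceding proof now gives (a)--(c).
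\end{proof}

\section{Illustrative Example}

Take $n=2$ and the network simulated in~\cite{source}, whose nonzero weights are $b_2=a_{1,2}=a_{3,2}=a_{4,1}=1$. The vector $p=(2,1,2,3)$ satisfies $Mp=(1,1,1,1)$, and the proof of Theorem~\ref{main} follows the single function
\[
U=\max_i\Big\{\frac{|y_i-y_r+m_{i,2}\bar\alpha_{i,2}|}{p_i},\ |z_{i,2}|\Big\}.
\]
The values used in~\cite{source} are $r_{i,k}=-100$, $\mu_i=5.4$, $\pi_i=2.5$, $\pi_i^*=2$ and $\Delta_i=0.245$. For $\hat\Theta_i(0)\ge0$ they give $\rho_k=100.5$ and $\Pi<3.32$. If, say, $D_k\le20$, then \eqref{rule1} holds with $\varepsilon=0.4$, $\delta=0.01$ and $\beta=33$. The only remaining requirement is $m_{i,2}\le0.01/A_{i,2}$. These are worst-case sufficient conditions, and we do not claim that the simulation in~\cite{source} meets them.

To see why Assumption~\ref{reach} is needed, let two followers hear only each other, with $f=\varpi=0$ and all initial states zero. Their outputs stay at zero whatever the gains and the reference.

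Finally, the conditions that $P_i$ be Hurwitz and $\kappa_{i,k}>3/2$ do not by themselves make \eqref{omega} stable. For $q_i=(1,1)$ and $\kappa_i=(2,4)$ its characteristic polynomial is $X^3+X^2+3X+4$, which is not Hurwitz. This is why Theorem~\ref{free} selects $q$ and $\kappa$ together.

\section{Conclusion}

Shifting the backstepping errors by multiples of the filter states reduces the stability theorem of~\cite{source} to a scalar inequality for a weighted maximum. Under the standing bounds of that paper and reachability from the leader, this yields boundedness, tracking to any prescribed accuracy and the absence of Zeno behavior for all three thresholds. With suitable observer gains, the a priori bounds on estimation errors can be dropped when the backstepping errors use the true states or the nonlinearities are bounded. We have not removed them when estimated states are combined with unbounded nonlinearities, and we leave that case for future work.

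\end{document}
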